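# Knowledge Gradient Ranking for the Thurstone-Mosteller Model: Near-Optimality for Many Items and Eventual Stalling

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge gradient (KG) policy for Kendall's τ requests the pairwise comparison with the largest expected immediate gain. It has been run on the exact posterior of the Thurstone-Mosteller (TM) model, but without a guarantee. We analyze it for independent Gaussian scores, a correctly specified model and exact posterior computations. Fix the noise level, let the target error ε be small, and suppose that there are $N\ge C\varepsilon^{-8}$ items. Then KG needs at most $O(\sqrt{\log(1/\varepsilon)})$ times the budget of the Bayes-optimal policy under TM, and $O(1)$ times that budget under the Bradley-Terry-Luce (BTL) model. The factor remains $\varepsilon^{-o(1)}$ uniformly as the noise vanishes. A polynomial condition on $N$ cannot be avoided. Almost surely, all KG indices are eventually zero. If the policy then defaults to a fixed pair, its error for large $N$ and fixed noise never falls below order $1/(\sqrt N\log N)$.

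The positive result rests on a theorem of independent interest: on a comparison network, generalized self-concordance survives marginalization with the same constant. Consequently, for any number of items and any data, a score difference with posterior standard deviation σ is within $O(K\sigma)$ of a Gaussian in total variation, and within $O(K^2\sigma^2)$ of a skewed Gaussian determined by three moments. At fixed noise, $K$ is a constant under BTL. Under TM it grows as the square root of the logarithm of the largest degree, and this growth is necessary.

**Keywords:** Thurstone-Mosteller model, active ranking, knowledge gradient, Kendall's τ, self-concordance, Bernstein-von Mises theorem.

## 1 Introduction

Rankings in crowdsourcing, quality assessment and model evaluation are inferred from pairwise comparisons, and each comparison has a price. Chen et al. [2016] formulated the choice of comparisons as a Bayesian Markov decision process whose reward is the expected Kendall's τ. This process is too large to solve directly, so they used the one-step knowledge gradient (KG) policy with a moment-matched posterior. Our starting point, Anonymous [n.d.], removed the approximation. Following Durante [2019], it showed that the Thurstone-Mosteller (TM) posterior is unified skew-normal (SUN), and it ran KG on that posterior with good empirical results.

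An exact posterior leaves the main question open: how much is lost by looking only one step ahead? The following example shows why the answer is not obvious.

**Example 1.** *Take two items. By symmetry, the posterior favors the item with more wins. If one item leads, a further comparison can at most level the score, so it cannot improve the decision. The KG index is therefore zero unless the score is tied. After one comparison, the policy sees no value in a second.*

With many items, KG can make progress only through pairs whose posterior order one comparison can reverse. At fixed noise, a comparison moves a score difference with standard deviation σ by about $\sigma^2$. Skewness separates its median from its mean by the same order. To find reversible pairs, we therefore need a second-order description of a high-dimensional posterior, on a graph that the policy itself has built. We obtain one that holds on every graph.

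**Contributions.** All ranking results assume the Gaussian prior and one of the two links in Section 3.1.

- We prove that generalized self-concordance passes from the edges of a network to the marginal law of every score difference (Theorem 1). This gives a skewed Bernstein-von Mises bound, in terms of the exact posterior moments, with no condition on the dimension, the design or the outcomes (Theorem 2).
- For small ε and $N\ge C\varepsilon^{-8}$, we show that exact KG nearly matches the budget of the Bayes-optimal policy. At suitably low noise, it beats every non-adaptive design by a factor polynomial in $1/\varepsilon$ (Theorem 3 and Corollary 1).
- We show that exact KG stalls after finitely many steps. With a fixed default pair, it is inconsistent for every $N\ge3$, and we give a lower bound on its error (Theorem 4).

**Organization.** Section 2 discusses earlier work. Section 3 studies the posterior, and Section 4 studies the policy. Section 5 states what remains open. The proofs are in the appendix.

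## 2 Related Work

**Gaussian and Skewed Approximations.** Durante et al. [2024] proved a skewed Bernstein-von Mises theorem, and we use their form of skew-symmetric density. Their bounds, like those of Katsevich [2023], require the sample size to exceed a power of the dimension. Han et al. [2026] proved asymptotic normality of the BTL maximum likelihood estimator under conditions on the comparison graph. These works give an explicit center and covariance. Theorem 2 describes only the shape of a marginal, but it needs no such conditions.

Theorem 1 is a higher-order analogue of the theorem of Prékopa [1973] that marginalization preserves log-concavity. The self-concordance condition is that of Bach [2010]. Our proof uses the transport formula for the second derivative of a marginal found in Ball et al. [2003], and the representation of Helffer and Sjöstrand [1994] as applied to gradient fields by Naddaf and Spencer [1997]. For the logistic link, related closure properties are known through hyperbolic complete monotonicity (Bondesson [1992, 2009]). That theory does not cover the probit link.

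**Active Sampling and Knowledge Gradient.** Pinhan Chen et al. [2022] found minimax Kendall rates under passive sampling. Guarantees for active ranking concern purpose-built procedures, such as repeated sorting (Maystre and Grossglauser [2017]), elimination (Heckel et al. [2019]), or sequential tests with fixed $N$ and separated scores (Chen et al. [2017]). Recent consistency theorems for Bayesian ranking policies rely on forced exploration (Jayasinghe et al. [2026], He et al. [2026]).

KG was developed for Gaussian observations (Frazier et al. [2008]), and it is known that binary observations can make it stick. Chen et al. [2015, Proposition 4.1] proved inconsistency for crowd labeling with independent instances. Goldberger and Rudi [2026] discuss the effect in top-$k$ selection. In full ranking, the scores are coupled, and each comparison can create new near-ties. Theorem 4 bounds this cascade. We are not aware of an earlier sample complexity bound for KG under Kendall's τ.

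## 3 Dimension-Free Expansion of the Posterior

In this section, we show that every score difference has a nearly Gaussian posterior once it is concentrated enough, and we identify the first correction.

### 3.1 Basic Setup

The scores are $\theta\sim\mathcal N(0,I_N)$. Given θ, comparisons are independent, with outcomes $Y_{ij}\in\{-1,1\}$ and

$$\Pr(Y_{ij}=1\mid\theta)=F(\lambda(\theta_i-\theta_j)),\qquad \lambda\ge \tfrac12. \tag{1}$$

Here $F=\Phi$ under TM and $F(z)=1/(1+e^{-z})$ under BTL. A large λ means low noise or, equivalently, a wide prior. The setting of Anonymous [n.d.] is TM with $\lambda=1/\sqrt2$. We write $\psi(x)=2F(\lambda x)-1$ and $V=-\log F$.

Under any policy, the posterior density is proportional to

$$\exp\Big(-\tfrac12\|\theta\|^2-\sum_{i\text{ beat }j}V(\lambda(\theta_i-\theta_j))\Big), \tag{2}$$

with one term per comparison. The degree of an item is its number of comparisons. Throughout, $c$ and $C$ are positive absolute constants unless stated otherwise, and φ is the standard normal density.

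### 3.2 Self-Concordance under Marginalization

A *network* is a finite oriented multigraph with incidence vectors $b_e$ and an energy $W(\theta)=\sum_eV_e(b_e^\top\theta)$. Each $V_e$ is smooth and convex, with bounded derivatives of every order at least two. The edges with $\inf V_e''>0$ must connect all vertices. Fixing one coordinate at zero makes $e^{-W}$ integrable. The resulting law of the differences does not depend on which coordinate is fixed.

**Definition 1.** *A network is $K$-regular if, for all θ and $r=3,4$,*

$$\sum_e|V_e^{(r)}(b_e^\top\theta)|\,b_eb_e^\top\preceq K^{r-2}\,\nabla^2W(\theta). \tag{3}$$

It suffices that $|V_e^{(r)}|\le K^{r-2}V_e''$ on every edge.

**Theorem 1.** *In a $K$-regular network, let $e^{-U}$ be the density of $\theta_k-\theta_l$, where $k\ne l$. Then, at every point,*

$$U''>0,\qquad |U'''|\le KU'',\qquad |U''''|\le4K^2U''.$$

The proof is in A.1. To view Eq. (2) as a network, add a vertex $0$ with $\theta_0=0$, and join it to every item by an edge with potential $x^2/2$.

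**Lemma 1.** *The posterior (2) is $K$-regular with $K=\lambda$ under BTL. Under TM it is $K$-regular with $K=C\lambda\sqrt{\log(2+\lambda^2\Delta)}$, where Δ is the largest degree of an item.*

### 3.3 A Skewed Bernstein-von Mises Bound

**Theorem 2.** *In a $K$-regular network, let $X=\theta_k-\theta_l$, $k\neq l$, have mean μ, standard deviation σ and standardized skewness γ. Let $f$ be the density of $(X-\mu)/\sigma$. Then*

$$|\gamma|\le K\sigma+CK^2\sigma^2,\qquad \int|f-\varphi|\le CK\sigma,$$

$$\int\Big|f(z)-2\varphi(z)\,\Phi\Big(\tfrac{\sqrt{2\pi}}{12}\gamma(z^3-3z)\Big)\Big|\,dz\le CK^2\sigma^2.$$

*Moreover, with $t=\mu/\sigma$,*

$$\Pr(X>0)=\Phi(t)+\tfrac{\gamma}{6}(t^2-1)\varphi(t)+O(K^2\sigma^2). \tag{4}$$

Lemma 1 and Theorem 2 are proved in A.2. Taking $l=0$ covers individual scores. In the SUN representation, $\Pr(X>0)$ is a ratio of Gaussian orthant probabilities whose dimension grows with the number of comparisons. By Eq. (4), three moments determine it up to $O(K^2\sigma^2)$.

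**Remark 1.** *The factor $\sqrt{\log\Delta}$ is necessary under TM.* Take $\lambda=1/\sqrt2$, and let items 1 and 2 each beat $n$ opponents, all distinct. Their scores are independent, with density proportional to $\varphi(x)\Phi(x/\sqrt3)^n$. Define $a_n$ by $\Phi(-a_n)=1/n$, and substitute $x=\sqrt3(a_n+y/a_n)$. After rescaling, the density converges to a multiple of $\exp(-3y-e^{-y})$. Log-concavity gives convergence of moments as well. Thus $\theta_1-\theta_2$ has $\sigma\asymp(\log n)^{-1/2}\to0$, but its standardized limit is not Gaussian.

## 4 Bayesian Active Sampling with the Knowledge Gradient

In this section, we compare KG with the best adaptive policy. The *risk* $R_T$ is the expected fraction of the $\binom N2$ pairs that are misordered after $T$ comparisons. The expectation includes the prior. Minimizing $R_T$ is the decision process of Chen et al. [2016].

### 4.1 Knowledge Gradient Policy

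Let $\mathbb E_t$ denote the posterior expectation after $t$ comparisons, and put

$$s_{kl}=\operatorname{sign}(\theta_k-\theta_l),\qquad a_{kl}=\mathbb E_ts_{kl},\qquad Q_t=\frac1{N(N-1)}\sum_{k<l}(1-|a_{kl}|).$$

Thus $Q_t$ is the posterior error of deciding each pair by posterior majority. The index of a comparison is the expected decrease of $Q_t$ that it causes. KG chooses a comparison with the largest index, and we call that index $G_t$. This is Algorithm 4 of Anonymous [n.d.] with exact expectations.

The reported ranking sorts the posterior means. Any ranking with no greater posterior risk may be used instead, including the output of Algorithm 2 of that paper.

**Lemma 2.** *The index of $(i,j)$ is*

$$\frac1{N(N-1)}\sum_{k<l}\Big(\big|\mathbb E_t[s_{kl}\,\psi(\theta_i-\theta_j)]\big|-|a_{kl}|\Big)_+. \tag{5}$$

*Proof.* Put $a=a_{kl}$ and $b=\mathbb E_t[s_{kl}Y_{ij}]=\mathbb E_t[s_{kl}\psi(\theta_i-\theta_j)]$. The expected value of the updated $|a_{kl}|$ is $\tfrac12|a+b|+\tfrac12|a-b|=\max(|a|,|b|)$. □

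### 4.2 Near-Optimality for Many Items

**Theorem 3.** *Let $\lambda\ge1/2$, $0<\varepsilon\le c$ and $N\ge C\varepsilon^{-8}$. With any tie-breaking rule, KG has $R_T\le\varepsilon$ whenever*

$$T\ge CN\Big[\frac{\sqrt{\log(1/\varepsilon)}}{\lambda^2\varepsilon^2}+e^{C\sqrt{\log(1/\varepsilon)}}\Big]\quad\text{under TM},$$

$$T\ge CN\Big[\frac1{\lambda^2\varepsilon^2}+\log^2\frac1\varepsilon\Big]\quad\text{under BTL}.$$

The proof is in A.3. It groups the items into cells whose members are nearly tied, using Eq. (4) to correct for skewness. A large risk forces a large cell, and a large cell contains a valuable comparison. For the benchmark, we use the following bounds, proved in A.4 by standard information arguments.

**Proposition 1.** *Let $0<\varepsilon\le c$ and $N\ge C/\varepsilon$. Every policy and ranking rule with $R_T\le\varepsilon$ has*

$$T\ge cN\big[(\lambda\varepsilon)^{-2}+\log(1/\varepsilon)\big].$$

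*If the design is non-adaptive, then also $T\ge cN/(\lambda\varepsilon^2)$.*

Dividing the bounds gives the following.

**Corollary 1.** *Under the assumptions of Theorem 3, the ratio of the budget that KG needs for risk ε to the Bayes-optimal budget is bounded as follows.*

| Model | Fixed λ, small enough ε | Every $\lambda\ge1/2$ |
|---|---|---|
| TM | $C\sqrt{\log(1/\varepsilon)}$ | $e^{C\sqrt{\log(1/\varepsilon)}}$ |
| BTL | $C$ | $C\log(1/\varepsilon)$ |

*If $\lambda=\varepsilon^{-a}$ with fixed $0<a\le1$, every non-adaptive design needs at least $\varepsilon^{-a+o(1)}$ times as many comparisons as KG.*

### 4.3 Stalling for a Fixed Set of Items

Call step $t$ *informative* if $G_t>0$. At any other step all indices vanish, and the tie-breaking rule alone chooses the comparison.

**Theorem 4.** *Fix λ, and run KG under TM or BTL.*

*(a) For every $N\ge2$ and every tie-breaking rule, almost surely only finitely many steps are informative.*

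*(b) Suppose that the pair $(1,2)$ is chosen whenever $G_t=0$, as under lexicographic tie-breaking. Whatever ranking is reported, $\inf_TR_T>0$ for every $N\ge3$. For $N\ge N_0(\lambda)$,*

$$\inf_TR_T\ge\frac{c_\lambda}{\sqrt N\log N}.$$

*(c) Under BTL, with any tie-breaking rule, the number of informative steps is $N^{2+o(1)}$ in probability as $N\to\infty$.*

The proof is in A.5. By part (b), Theorem 3 is false if the exponent 8 is replaced by any exponent below 2. By part (a), uniform tie-breaking eventually turns KG into passive sampling.

## 5 Conclusions and Discussions

On the exact posterior, one-step lookahead uses a nearly optimal budget when the number of items is a large enough power of the inverse target error. For a fixed set of items, it runs out of reversible pairs and gives no further guidance. The positive result depends on a description of the posterior that is uniform over all comparison graphs.

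Several questions remain open. We place the required number of items between $\varepsilon^{-2+o(1)}$ and $C\varepsilon^{-8}$, but we do not close this gap. We do not know whether the logarithmic and subpolynomial factors in Corollary 1 are necessary. Finally, Theorem 2 uses the exact posterior moments, so it does not certify the moments produced by a particular approximation scheme.

## Appendix A Proofs

Marginals and convolutions of log-concave densities are log-concave (Prékopa [1973]). We also use three facts about log-concave laws on ℝ with mean 0 and variance 1.

- **(F1)** Their densities are at most $Ce^{-c|z|}$ (Kim and Samworth [2016, Theorem 2]).
- **(F2)** For $0<\delta\le1$, they are covered by $\exp(C\delta^{-1/2})$ total variation balls of radius δ (Kim and Samworth [2016, Theorem 4]).
- **(F3)** They give mass at least $1/e$ to each side of zero (Lovász and Vempala [2007, Lemma 5.4]).

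### A.1 Proof of Theorem 1 for Marginalization

Fix $\theta_l=0$ and $\theta_k=x$, and let $z$ collect the other coordinates. If there are none, the claim is Eq. (3). Let ν be the law proportional to $e^{-W(x,z)}dz$. Put $H=\nabla_z^2W$, which is uniformly positive definite. All gradients below are in $z$, except that $\nabla^2W$ denotes the full Hessian.

**Step 1: the Poisson equation.** Let $dZ_t=-\nabla W\,dt+\sqrt2\,dB_t$ with $Z_0=z$, and let $\mathcal A$ be its generator. The Jacobian $J_t=\partial Z_t/\partial z$ solves

$$\dot J_t=-H(Z_t)J_t,\qquad J_0=I.$$

It decays exponentially, uniformly in $z$ and in the noise. So do all higher derivatives of the flow, by induction on their linear differential equations. Hence, if $f$ has bounded derivatives of all positive orders, so does

$$\chi_f=\int_0^\infty\big(\mathbb Ef(Z_t)-\nu(f)\big)dt,$$

and $-\mathcal A\chi_f=f-\nu(f)$. These bounds and the Gaussian tails of ν justify the integrations by parts below.

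Take $f=\partial_xW$, $u=-\nabla\chi_f$ and $M=\nabla u$. The matrix $M$ is symmetric, and

$$\operatorname{tr}M-\nabla W\cdot u=f-\nu(f). \tag{6}$$

Extend $u$ to a vector $\bar u$ on all vertices by $\bar u_k=1$ and $\bar u_l=0$.

**Step 2: a maximum principle for $u$.** Let $h_k(i)\ge0$ be the sum of $V_e''$ over the edges joining $i$ to $k$, and define $h_l$ similarly. Then $\nabla f=-h_k$ and $H\mathbf 1=h_k+h_l$. The off-diagonal entries of $H$ are nonpositive, so $J_t$ has nonnegative entries. Therefore, coordinatewise,

$$0\le u=\mathbb E\int_0^\infty J_t^\top h_k\,dt\le\mathbb E\int_0^\infty J_t^\top H\mathbf 1\,dt=\mathbf 1.$$

In particular, $|b_e^\top\bar u|\le1$ for every edge.

**Step 3: a maximum principle for $M$.** Let $\hat b_e$ be the restriction of $b_e$ to the coordinates in $z$. Differentiating Eq. (6) once, and then again, gives

$$\mathcal Au=\sum_eV_e''\,(b_e^\top\bar u)\,\hat b_e, \tag{7}$$

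$$\mathcal AM-HM-MH=S:=\sum_eV_e'''\,(b_e^\top\bar u)\,\hat b_e\hat b_e^\top.$$

By Step 2 and Eq. (3), $\pm S\preceq KH$. Itô's formula for $J_t^\top M(Z_t)J_t$ gives $M=-\mathbb E\int_0^\infty J_t^\top SJ_t\,dt$. Since $\int_0^\infty J_t^\top HJ_t\,dt=I/2$, we obtain

$$\|M\|_{\rm op}\le K/2. \tag{8}$$

**Step 4: derivatives of $U$.** For small τ, the map $z\mapsto z+\tau u(z)$ is a diffeomorphism. Changing variables gives

$$U(x+\tau)-U(x)=-\log\nu\big(e^{-(\Psi_\tau-\Psi_0)}\big),$$

$$\Psi_\tau=W(x+\tau,z+\tau u)-\log\det(I+\tau M).$$

By Eq. (6), the first τ-derivative of Ψ at zero is constant in $z$. The next three are

$$\begin{aligned}
g_2&=\textstyle\sum_eV_e''(b_e^\top\bar u)^2+\operatorname{tr}M^2,\\
g_3&=\textstyle\sum_eV_e'''(b_e^\top\bar u)^3-2\operatorname{tr}M^3,\\
g_4&=\textstyle\sum_eV_e''''(b_e^\top\bar u)^4+6\operatorname{tr}M^4,
\end{aligned}$$

where the derivatives of $V_e$ are evaluated at $b_e^\top\theta$. Expanding the logarithm,

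$$U''=\nu(g_2),\qquad U'''=\nu(g_3),\qquad U''''=\nu(g_4)-3\operatorname{Var}_\nu g_2.$$

Since $\bar u$ is not constant, $g_2>0$. Step 2 and Eqs. (3) and (8) give $|g_3|\le Kg_2$ and $-K^2g_2\le g_4\le\frac32K^2g_2$. It remains to prove $\operatorname{Var}_\nu g_2\le K^2\nu(g_2)$.

**Step 5: the variance.** Let $v=\nabla\chi_{g_2}$. Integration by parts and Bochner's identity give

$$\operatorname{Var}_\nu g_2=\nu(\nabla g_2\cdot v)=\nu\big(v^\top Hv+\|\nabla v\|_{\rm HS}^2\big). \tag{9}$$

By Eq. (7),

$$\nabla g_2\cdot v=\sum_eV_e'''(b_e^\top\bar u)^2(\hat b_e^\top v)+2(Mv)\cdot\mathcal Au+2\operatorname{tr}(M\partial_vM).$$

The tensor $\nabla M$ is symmetric, so integration by parts gives

$$\nu\big((Mv)\cdot\mathcal Au\big)=-\nu\big(\operatorname{tr}(M\partial_vM)+\operatorname{tr}(M^2\nabla v)\big).$$

The terms with $\partial_vM$ cancel. Using Step 2 and Eqs. (3) and (8) again,

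$$\begin{aligned}
\operatorname{Var}_\nu g_2&=\nu\Big(\sum_eV_e'''(b_e^\top\bar u)^2(\hat b_e^\top v)-2\operatorname{tr}(M^2\nabla v)\Big)\\
&\le K\,\nu\Big(\sqrt{\bar u^\top\nabla^2W\bar u}\,\sqrt{v^\top Hv}+\|M\|_{\rm HS}\|\nabla v\|_{\rm HS}\Big).
\end{aligned}$$

By Cauchy-Schwarz and Eq. (9), this is at most $K\sqrt{\nu(g_2)\operatorname{Var}_\nu g_2}$. □

### A.2 Proofs of Lemma 1 and Theorem 2 for the Posterior Expansion

*Proof of Lemma 1.* The logistic potential $V_\circ(z)=\log(1+e^{-z})$ satisfies $V_\circ'''=-\tanh(z/2)V_\circ''$ and $V_\circ''''=(1-6V_\circ'')V_\circ''$, with $0<V_\circ''\le1/4$. This proves the BTL case.

For TM,

$$V(z)=z^2/2-\log\int_0^\infty e^{zt-t^2/2}dt+\text{const}.$$

Thus $1-V''$ and $-V^{(r)}$, $r\ge3$, are cumulants of a log-concave law with variance at most 1. They are bounded by (F1). Also, $V''$ is positive and tends to 1 at $-\infty$. For $z\ge0$, differentiating $V'=-\varphi/\Phi$ gives

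$$V''\ge c(1+z)\varphi(z),\qquad |V^{(r)}|\le C(1+z)^{r-1}\varphi(z)\quad(r=3,4).$$

Let $0<\eta\le1$, and split the line at a large multiple of $\sqrt{\log(e/\eta)}$. Beyond that point, $|V^{(r)}|\le\eta e^{-z}/4\le\eta V_\circ''$. Hence, on all of ℝ,

$$|V^{(r)}|\le L_\eta^{\,r-2}(V''+\eta V_\circ''),\qquad L_\eta=C\sqrt{\log(e/\eta)},\quad r=3,4. \tag{10}$$

Since $(x_i-x_j)^2\le2(x_i-x_0)^2+2(x_j-x_0)^2$, the sum of $b_eb_e^\top$ over all comparisons is at most $2\Delta$ times the Hessian of the prior energy. With $\eta=1/(2+2\lambda^2\Delta)$, that Hessian absorbs the η-terms. So Eq. (3) holds with $K=\lambda L_\eta$. □

*Proof of Theorem 2.* By (F1), $|\gamma|\le C$. We may therefore assume that $K\sigma$ is below a small constant.

Let $x_0$ be the mode and $s=U''(x_0)^{-1/2}$. By Theorem 1, $\log U''$ is $K$-Lipschitz. So the density is at least a constant times its maximum within distance $\min(s,1/K)$ of $x_0$. It follows that $\sigma\ge c\min(s,1/K)$, and hence $\alpha:=Ks\le CK\sigma$.

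Put $\tilde U(y)=U(x_0+sy)-U(x_0)$. For $|y|\le1/\alpha$, Theorem 1 gives

$$\tilde U(y)=\frac{y^2}2+\frac{\zeta y^3}6+O(\alpha^2y^4),\qquad|\zeta|\le\alpha,\qquad\tilde U(y)\ge\frac{y^2}{2e}.$$

Outside this interval, convexity gives $\tilde U(y)\ge|y|/(2e\alpha)$. Therefore

$$\int(1+|y|^3)\,\Big|e^{-\tilde U(y)}-e^{-y^2/2}\big(1-\zeta y^3/6\big)\Big|\,dy\le C\alpha^2.$$

Up to errors $O(\alpha^2)$, the variable $(X-x_0)/s$ thus has mean $-\zeta/2$, variance 1 and third cumulant $-\zeta$. This bounds γ. After centering and rescaling,

$$\int\Big|f(z)-\varphi(z)\big(1+\tfrac\gamma6(z^3-3z)\big)\Big|\,dz\le C\alpha^2.$$

Both density bounds follow, since $2\Phi(w)=1+2\varphi(0)w+O(w^2)$. Integrating over $z>-t$ gives Eq. (4). □

### A.3 Proof of Theorem 3 for Near-Optimality

We show that the stated budgets give risk at most $C\varepsilon$ when $N\ge\varepsilon^{-8}$. Rescaling ε then proves the theorem. For small ε these budgets are below $N\varepsilon^{-3}$. Until the last step, fix an arbitrary data set of $t\le N\varepsilon^{-3}$ comparisons, with posterior π.

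**Step 1: covariances.** Let $c_{kl}=\operatorname{Cov}_\pi(\theta_k,\theta_l)$. The energy has nonpositive mixed derivatives, so increasing functions of θ are nonnegatively correlated (Karlin and Rinott [1980]). The average score is $\mathcal N(0,1/N)$ and independent of the differences. Hence

$$c_{kl}\ge0,\qquad\sum_lc_{kl}=1. \tag{11}$$

We use two standard consequences of this association (see Newman [1980]). If $|\partial_kf|\le\alpha_k$ and $|\partial_lg|\le\alpha'_l$, then

$$|\operatorname{Cov}(f,g)|\le\sum_{k,l}\alpha_k\alpha'_lc_{kl}. \tag{12}$$

If $\theta'$ is an independent copy of θ and $g:\mathbb R\to\mathbb R$ is smooth and bounded, Hoeffding's covariance identity gives

$$|\mathbb Eg(\theta_k-\theta_l)-\mathbb Eg(\theta_k-\theta_l')|\le\|g''\|_\infty c_{kl}. \tag{13}$$

**Step 2: removing the dependence on the largest degree.** Under TM with $\lambda<1/\varepsilon$, let $\tilde\pi$ be the law (2) with $V$ replaced by $V+\eta V_\circ$, where $\eta=\varepsilon^{10}$. By Eq. (10), it is $\lambda L$-regular with $L=C\sqrt{\log(1/\varepsilon)}$. In all other cases put $\tilde\pi=\pi$ and $L=1$. Under BTL this law is again $\lambda L$-regular. Under TM with $\lambda\ge1/\varepsilon$, regularity will not be used.

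Let $w_k$ be the 1-Wasserstein distance between the $k$-th marginals of π and $\tilde\pi$. Interpolate through the potentials $V+s\eta V_\circ$, $0\le s\le1$. Eqs. (11) and (12) hold along this path. For 1-Lipschitz functions $f_k$,

$$\Big|\frac d{ds}\mathbb E\sum_kf_k(\theta_k)\Big|=\eta\Big|\operatorname{Cov}\Big(\sum_kf_k(\theta_k),\sum_{i\text{ beat }j}V_\circ(\lambda(\theta_i-\theta_j))\Big)\Big|\le2\eta\lambda t.$$

So in all cases $\sum_kw_k\le2N\varepsilon^6$. Call an item *good* if $w_k\le\varepsilon^4$. All but at most $\varepsilon N$ items are good.

**Step 3: cells of nearly tied items.** Let $\mu_k$, $v_k\le1$ and $\kappa_k$ be the first three cumulants of $\theta_k$ under $\tilde\pi$. For $\sigma\in\{1/2,1/4,\dots\}$ and $j\in\mathbb Z$, define a *block of scale σ* by

$$\sigma<\sqrt{v_k}\le2\sigma,\qquad j\sigma\le\mu_k<(j+1)\sigma.$$

Put $\delta=\delta_\sigma=\delta_0\min(1,\lambda\sigma)$, where $\delta_0$ is a small absolute constant chosen in Lemma 4. Until that choice, constants $c,C$ do not depend on $\delta_0$. Let $\tilde X_{kl}$ be the difference of independent draws from the $k$-th and $l$-th marginals of $\tilde\pi$.

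**Lemma 3.** *Each block of scale σ splits into at most $m_\sigma$ cells, within which $|\mathbb E\operatorname{sign}\tilde X_{kl}|\le C\delta$. One can always take $m_\sigma=\exp(C\delta^{-1/2})$. If $\tilde\pi$ is $\lambda L$-regular and $\lambda\sigma\le\delta_0/L^2$, one can take $m_\sigma=CL/(\delta_0\delta)$.*

*Proof.* For the first bound, group the standardized marginals by (F2). Then group the means and the standard deviations into intervals of length $\delta\sigma$. By (F1), the distribution functions within a cell differ by at most $C\delta$. This gives the claim.

For the second bound, Theorem 2 gives $|\kappa_k|\le C\lambda L\sigma^4$. Define the corrected location

$$y_k=\mu_k-\frac{\kappa_k}{12v_k}.$$

Within a block, $y_k$ ranges over an interval of length at most $C\sigma$. Group the $y_k$ into intervals of length $\delta\sigma$, and the $v_k$ into intervals of length $\delta_0\sigma^2/L$.

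The variable $\tilde X_{kl}$ is a score difference in two copies of the network glued at vertex 0, so Eq. (4) applies to it. Within a cell, its standardized mean is $O(\lambda L\sigma)$. Therefore

$$\mathbb E\operatorname{sign}\tilde X_{kl}=\frac{2\varphi(0)}{\sqrt{v_k+v_l}}\Big[\mu_k-\mu_l-\frac{\kappa_k-\kappa_l}{6(v_k+v_l)}\Big]+O(\lambda^2L^2\sigma^2).$$

The remainder is $O(\delta)$. The bracket equals

$$y_k-y_l+\frac{v_l-v_k}{12(v_k+v_l)}\Big(\frac{\kappa_k}{v_k}+\frac{\kappa_l}{v_l}\Big)=O(\delta\sigma).\qquad\square$$

**Step 4: a large cell contains a valuable comparison.** Write $\beta_{kl}=\mathbb E_t|\psi(\theta_k-\theta_l)|$.

**Lemma 4.** *Let $A$ be a set of $n\ge3+\delta^{-3}\sigma^{-2}$ items in one cell of scale σ, each with $w_k\le\delta^2\sigma$. If $\delta_0$ is small enough, then $N^2G_t\ge(n-2)\delta$.*

*Proof.* Let $d_{kl}$ be the Kolmogorov distance between $\theta_k-\theta_l$ under π and $\tilde X_{kl}$. The density of $\tilde X_{kl}$ is at most $C/\sigma$. Smooth the indicator of a half-line over a length $\delta\sigma$, and apply Eq. (13). This gives

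$$d_{kl}\le C\Big(\delta+\frac{w_k+w_l}{\delta\sigma}+\frac{c_{kl}}{\delta^2\sigma^2}\Big).$$

Let $\langle\cdot\rangle$ denote the average over distinct indices in $A$. By Eq. (11), $\langle c_{kl}\rangle\le1/(n-1)$, so $\langle d_{kl}\rangle\le C\delta$. Lemma 3 now gives $\langle|a_{kl}|\rangle\le C\delta$.

Also, $|\tilde X_{kl}|>c\sigma$ with probability at least $1/2$. Hence $\beta_{kl}\ge\psi(c\sigma)(\frac12-2d_{kl})$. For small $\delta_0$, this gives $\langle\beta_{kl}\rangle\ge c\min(1,\lambda\sigma)=c\delta/\delta_0$. We can thus fix $\delta_0$ so that

$$\langle\beta_{kl}/3-|a_{kl}|\rangle\ge\delta.$$

Now take three scores $x<y<z$, and sum $s_{ik}\psi(\theta_i-\theta_j)$ over the six assignments of $(i,j,k)$. Grouping the terms by $j$, the sum is

$$[\psi(z-x)-\psi(y-x)]+[\psi(z-y)+\psi(y-x)]+[\psi(z-x)-\psi(z-y)]=2\psi(z-x).$$

Therefore $\langle\mathbb E_t[s_{ik}\psi(\theta_i-\theta_j)]\rangle\ge\langle\beta_{kl}\rangle/3$. In Eq. (5), keep only the $n-2$ pairs $\{i,k\}$ with $k\in A\setminus\{i,j\}$. Averaging over distinct $i,j\in A$ proves the lemma. □

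For $\sigma\ge\varepsilon$ we have $\delta\ge\delta_0\varepsilon/2$, so good items satisfy $w_k\le\delta^2\sigma$ when ε is small. Each such cell therefore has at most

$$n_\sigma=\big(C\varepsilon^{-4}+N^2G_t\big)/\delta_\sigma \tag{14}$$

good items.

**Step 5: small cells imply small risk.** The quantity $Q_t$ is at most the posterior risk of sorting the $\mu_k$. Put $\xi_k=|\theta_k-\mu_k|$. If this ranking misorders $k$ and $l$, and $\xi_k\ge\xi_l$, then $|\theta_k-\theta_l|\le2\xi_k$, and so $|\theta_l-\mu_k|\le3\xi_k$.

Let $D$ be the Kolmogorov distance between the empirical law of the scores and Φ. Counting misordered pairs gives

$$Q_t\le C\,\mathbb E_tD+\frac CN\sum_k\mathbb E_t\big[\Phi(\mu_k+3\xi_k)-\Phi(\mu_k-3\xi_k)\big].$$

The bracket is at most 1 and is 3-Lipschitz in $\theta_k$. Under $\tilde\pi$, its mean is at most $C\sqrt{v_k}/(1+\mu_k^2)$. To see this, split at $\xi_k=|\mu_k|/6$ and use (F1).

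Fix $r\in[\varepsilon,1]$. The items that are not good, the items of scale below $r$, and the errors $w_k$ contribute at most $Cr$. Since $\sum_j\sigma/(1+j^2\sigma^2)\le C$,

$$Q_t\le C\,\mathbb E_tD+Cr+\frac CN\sum_{\sigma\ge r}m_\sigma n_\sigma. \tag{15}$$

We bound $\sum_{\sigma\ge r}m_\sigma/\delta_\sigma$ in three ranges, using Lemma 3.

- Scales with $\lambda\sigma\le\delta_0/L^2$ contribute at most $CL/(\lambda r)^2$.
- Scales with $\delta_0/L^2<\lambda\sigma<1$ contribute at most $e^{CL}$.
- Scales with $\lambda\sigma\ge1$ contribute at most $C\log(1/\varepsilon)$.

Only the last range occurs if $\lambda\ge1/\varepsilon$. Put $\Lambda=e^{CL}+\log(1/\varepsilon)$. The first term of Eq. (14) contributes at most $CL\varepsilon^{-6}/N\le C\varepsilon$ to Eq. (15). Thus

$$Q_t\le C\,\mathbb E_tD+Cr+CN\Big(\frac L{\lambda^2r^2}+\Lambda\Big)G_t. \tag{16}$$

**Step 6: running the policy.** Let $q_t=\mathbb EQ_t$ under KG, so that $q_t-q_{t+1}=\mathbb EG_t\ge0$. Under the prior, $\mathbb ED\le C/\sqrt N\le C\varepsilon$. Taking expectations in Eq. (16) gives an absolute constant $C_1\ge1$ with

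$$q_t\le C_1r+C_1N\Big(\frac L{\lambda^2r^2}+\Lambda\Big)(q_t-q_{t+1}).$$

So $q_t$ spends at most $CN(L/(\lambda r)^2+\Lambda)$ steps in $(2C_1r,4C_1r]$. Summing over $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ shows that $q_T\le2C_1\varepsilon$ once

$$T\ge CN\big(L/(\lambda\varepsilon)^2+\Lambda\log(1/\varepsilon)\big).$$

The budgets in the theorem satisfy this condition. Finally, by (F3), ordering a pair by its posterior means errs with at most $e-1$ times the probability of the majority decision. Hence $R_T\le(e-1)q_T$. □

### A.4 Proof of Proposition 1 for the Lower Bounds

A comparison at score difference $x$ has Fisher information

$$\mathcal J(x)=\frac{\lambda^2F'(\lambda x)^2}{F(\lambda x)F(-\lambda x)}\le C\lambda^2q\log(e/q),\qquad q=F(-\lambda|x|). \tag{17}$$

The inequality is immediate for BTL and follows from the Mills ratio bound for TM. In particular, $\mathcal J\le C\lambda^2$ and $\int\mathcal J\le C\lambda$. Let $I_k$ be the expected sum of $\mathcal J$ over the comparisons that involve item $k$.

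**Lemma 5.** *Let $1\le I\le cN^2$. If at least $N/3$ items have $I_k\le I$, then every ranking rule has $R_T\ge c/\sqrt I$.*

*Proof.* Fix such an item $k$. Using the reported ranking and the other scores, choose $\hat\theta_k$ so that the number of other scores below it equals the number of items reported below $k$. The number of scores strictly between $\hat\theta_k$ and $\theta_k$ is then at most the number of misordered pairs that contain $k$.

Let $S_k$ be the derivative in $\theta_k$ of the log joint density of the scores and the history. The policy's selection probabilities do not depend on θ, and the likelihood scores are martingale differences given θ. So $\mathbb ES_k^2=1+I_k$.

Put $h=1/(8\sqrt I)$ and $g(x)=\max(-h,\min(x,h))$. Integration by parts in $\theta_k$, as in the van Trees inequality, gives

$$\Pr(|\theta_k-\hat\theta_k|\le h)=-\mathbb E[g(\theta_k-\hat\theta_k)S_k]\le h\sqrt{1+I}<\tfrac14.$$

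Since $Nh$ is large, the following holds with probability at least $1/2$: $|\theta_k|\le1$, and each of $(\theta_k-h,\theta_k)$ and $(\theta_k,\theta_k+h)$ contains at least $cNh$ scores. So $k$ belongs to at least $cNh/4$ misordered pairs in expectation. Sum over $k$. □

*Proof of Proposition 1.* Take $I$ to be a small multiple of $\varepsilon^{-2}$. Lemma 5 shows that $R_T\le\varepsilon$ requires $\sum_kI_k\ge cN/\varepsilon^2$. This sum is always at most $C\lambda^2T$. In a non-adaptive design, each compared difference has law $\mathcal N(0,2)$, so the sum is at most $C\lambda T$.

For the logarithmic term, note that with probability at least $1/2$ there are at most $\varepsilon N^2$ misordered pairs. Counting inversion tables, at most $\binom{\lfloor\varepsilon N^2\rfloor+N}N\le(2e\varepsilon N)^N$ rankings lie that close to a given one. Given its internal randomness, the procedure has at most $2^T$ possible outputs. The true ranking is uniform, so $2^T(2e\varepsilon N)^N\ge N!/2$. This gives $T\ge cN\log(1/\varepsilon)$. □

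### A.5 Proof of Theorem 4 for Stalling

Here constants may depend on λ. We include the choice of the next pair in the information at time $t$. Let $p_t$ be the smaller of the two predictive probabilities of its outcome.

**Step 1: each pair has a bounded budget at each level.** For a fixed pair, $a_t=a_{kl}$ and $\beta_t=\beta_{kl}$ are martingales. Let $\tau_h$ be the first time that $\beta_t\le h$. At that time, $|\psi(\theta_k-\theta_l)|\le2h$ has posterior probability at least $1/2$. Hence

$$\Pr(\tau_h<\infty)\le2\Pr\big(|\psi(\theta_k-\theta_l)|\le2h\big)\le Ch. \tag{18}$$

For $h\in\{1,1/2,1/4,\dots\}$, say that the pair has *level $h$* when $h/2<\beta_t\le h$. Define

$$f_h(a)=|a|+|a-h/8|+|a+h/8|,\qquad d^h_{kl}(t)=\mathbb E_tf_h(a_{t+1})-f_h(a_t)\ge0.$$

Since $0\le f_h\le4$, telescoping and Eq. (18) give

$$\mathbb E\sum_{t\ge\tau_h}d^h_{kl}(t)/h\le C. \tag{19}$$

**Step 2: each informative step spends some of this budget.** Let $h_{kl}$ be the current level of each pair. We claim that $G_t>0$ implies

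$$\sum_{k<l}d_{kl}^{h_{kl}}(t)/h_{kl}\ge p_t/4. \tag{20}$$

Call a pair *active* if its term in Eq. (5) is positive for the chosen comparison. The two possible values of its $a_{t+1}$ then have opposite signs.

First, suppose that an active pair of level $h$ has $|a_t|>\beta_t/2$. By symmetry, assume $a_t>h/4$. The term $|a-h/8|$ gives

$$d^h_{kl}(t)\ge2\,\mathbb E_t(h/8-a_{t+1})_+\ge p_th/4.$$

Otherwise, every active pair has $|a_t|\le\beta_t/2$. Take the active pair with the largest $\beta_t$, and call that value $\beta^*$. If this pair were compared directly, its own term in Eq. (5) would be $\beta^*-|a_t|\ge\beta^*/2$. KG maximizes the index, so the terms for the chosen comparison sum to at least $\beta^*/2$. Each term is at most the corresponding $d_{kl}^{h_{kl}}(t)$, and each active pair has $h_{kl}<2\beta^*$. The sum in Eq. (20) is then at least $1/4$.

**Step 3: part (a).** Let $0<u<1/2$ and $\rho=\sqrt{2\log(N/u)}$. Let τ be the first time that some $\beta_{kl}\le u/N^2$, or that the event $\max_i|\theta_i|>\rho$ has posterior probability at least $1/2$. By Eq. (18) and the maximal inequality, $\Pr(\tau<\infty)\le Cu$.

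Before τ, only $C\log(N/u)$ levels occur, and

$$p_t\ge F(-2\lambda\rho)/2\ge(u/N)^C. \tag{21}$$

Eqs. (19) and (20) give

$$\mathbb E\sum_{t<\tau}p_t\mathbf 1\{G_t>0\}\le CN^2\log(N/u). \tag{22}$$

So almost surely only finitely many steps before τ are informative. Letting $u\to0$ proves (a).

**Step 4: part (b).** By (a), item 3 is compared finitely often. Its conditional law given the data and the other scores has full support, and it changes only when item 3 is compared. So the conditional probability $P_T$ of $\theta_3>\theta_1$ takes finitely many values along each path, all in $(0,1)$. Every ranking rule misorders the pair $(1,3)$ with probability at least $\mathbb E\inf_T\min(P_T,1-P_T)>0$.

For the quantitative bound, take $u=1/N$. Modify the policy to compare only $(1,2)$ from time τ on. This changes each $R_T$ by at most $C/N$. Items $k\ge3$ are now compared only at informative steps before τ.

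The function $q\log(e/q)$ is concave and increasing on $[0,1]$. The variable $q$ in Eq. (17) satisfies $\mathbb E_tq\le p_t$. By Jensen's inequality and Eq. (21), such a step has $\mathbb E_t\mathcal J\le Cp_t\log N$. Eq. (22) now gives, for every $T$,

$$\sum_{k\ge3}I_k\le CN^2\log^2N.$$

For large $N$, Lemma 5 applies with $I=CN\log^2N$, which proves (b).

**Step 5: part (c).** Under BTL with $u=1/N$, the first inequality of Eq. (21) gives $p_t\ge e^{-C\sqrt{\log N}}$. The upper bound follows from Eq. (22) and Markov's inequality.

For the lower bound, fix $u\in(0,1)$. By the maximal inequality, with probability at least $1-u$, the posterior means satisfy $\sum_k\mu_k^2\le N/u$ at all times. We show that on this event every step $t\le c_0N^2$ is informative, provided that $c_0=c_0(u,\lambda)$ is small and $N$ is large.

At least $N/2$ items have $|\mu_k|\le2/\sqrt u$ and degree at most $8c_0N$. Pair them consecutively in the order of their means. At least $N/10$ of these disjoint pairs have mean difference $|\mu|\le C/(N\sqrt u)$. Conditioning on the other scores and applying the Cramér-Rao inequality shows that each such difference has variance $\sigma^2\ge1/(1+2\lambda^2c_0N)$. Thus $|\mu|/(\lambda\sigma^2)$ can be made as small as we wish.

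As $\lambda\sigma$ and $|\mu|/(\lambda\sigma^2)$ tend to zero, Theorem 2 with $K=\lambda$ and $\psi(x)=\tanh(\lambda x/2)$ gives

$$\beta_{kl}\ge(1-o(1))\,\varphi(0)\lambda\sigma,\qquad|a_{kl}|\le(\tfrac13+o(1))\,\varphi(0)\lambda\sigma.$$

So if one of these pairs has $\lambda\sigma$ below a small constant, comparing it directly has a positive index. Otherwise, at least $N/10$ items have bounded means and standard deviations bounded away from zero. They occupy boundedly many cells of Lemma 3. For large $N$, Lemma 4 applies to the largest of these cells, with $w_k=0$, and again $G_t>0$. Since $u$ was arbitrary, (c) follows. □

## References

Anonymous. Conjugate Bayesian online ranking for Thurstone-Mosteller model via unified skew-normal distributions. Manuscript, n.d.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

K. Ball, F. Barthe, and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal*, 119, 2003.

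L. Bondesson. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer, 1992.

L. Bondesson. On univariate and bivariate generalized gamma convolutions. *Journal of Statistical Planning and Inference*, 139, 2009.

P. Chen, C. Gao, and A. Y. Zhang. Optimal full ranking from pairwise comparisons. *Annals of Statistics*, 50, 2022.

X. Chen, Q. Lin, and D. Zhou. Statistical decision making for optimal budget allocation in crowd labeling. *Journal of Machine Learning Research*, 16, 2015.

X. Chen, K. Jiao, and Q. Lin. Bayesian decision process for cost-efficient dynamic ranking via crowdsourcing. *Journal of Machine Learning Research*, 17, 2016.

X. Chen, Y. Chen, and X. Li. Asymptotically optimal sequential design for rank aggregation. arXiv:1710.06056, 2017.

D. Durante. Conjugate Bayes for probit regression via unified skew-normal distributions. *Biometrika*, 106, 2019.

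D. Durante, F. Pozza, and B. Szabo. Skewed Bernstein-von Mises theorem and skew-modal approximations. *Annals of Statistics*, 52, 2024.

P. Frazier, W. Powell, and S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization*, 47, 2008.

M. Goldberger and N. Rudi. Selecting the best few with human evaluators: Adaptively combining ratings and pairwise comparisons. arXiv:2610.26380, 2026.

R. Han, Y. Luo, and Y. Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237, 2026.

M. He, P. Liu, and W. W. Sun. Bayesian active ranking from pairwise comparisons: A unified framework for LLM leaderboards. arXiv:2612.36136, 2026.

R. Heckel, N. B. Shah, K. Ramchandran, and M. J. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics*, 47, 2019.

B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 74, 1994.

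S. Jayasinghe, S. Walton, A. Rahat, A. Gray, and C. Wheadon. Alternative strategies for active learning with Bayesian Bradley Terry model. arXiv:2610.29416, 2026.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 10, 1980.

A. Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262, 2023.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44, 2016.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

L. Maystre and M. Grossglauser. Just sort it! A simple and effective approach to active preference learning. *International Conference on Machine Learning*, 2017.

A. Naddaf and T. Spencer. On homogenization and scaling limit of some gradient perturbations of a massless free field. *Communications in Mathematical Physics*, 183, 1997.

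C. M. Newman. Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics*, 74, 1980.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.
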